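# Laplacian Eigenvalue Spacings and the Square-Root Speed-Up of the Distributed ADMM without Local Strong Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A network of $N$ agents minimizes $\sum_n f_n$ with the distributed Alternating Direction Method of Multipliers (ADMM) and a constant step-size $\rho$. For identical quadratic costs, tuning $\rho$ is known to bring the convergence time down to the inverse square root of the spectral gap. We determine the networks on which this speed-up survives when the $f_n$ are smooth and convex and only the sum of their lower curvature bounds is positive definite, with a fixed condition number $\kappa\ge2$.

Write the normalized Laplacian eigenvalues as $\sin^2\theta_j$, and set $\delta=\min_j(\theta_j^2+\theta_{j+1}-\theta_j)$. Every network carries a two-dimensional quadratic problem on which, for every $\rho$, halving the primal-dual error from the worst start takes at least $1/(4\delta)$ iterations. If the low eigenvectors are spread over the network, $O(1/\delta)$ iterations suffice for every problem of the class. Without any eigenvector assumption, we find the worst-case halving time up to universal constants for all $\rho\ge1/\delta$, and we give a necessary and sufficient condition for the speed-up. The tuned worst-case time has order $N$ on a path and $N^2$ on a ring. It is $s^{8/5+o(1)}$ on a rectangular grid of side $s$ with equalized degrees, for almost every aspect ratio.

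***Index Terms*—** Distributed optimization, Alternating Direction Method of Multipliers, graph spectra, observability.

## I. Introduction

In sensor networks and in distributed learning, a single agent seldom has enough data to identify the unknown parameter. The agents then have to solve

$$\inf_{x\in\mathbb R^K}\sum_{n=1}^N f_n(x)\tag{1}$$

where the sum is well conditioned although each private function $f_n$ may be flat in some directions. The ADMM is a standard way to do so by local exchanges [3], [4].

Iutzeler, Bianchi, Ciblat and Hachem [1], [2] proved linear convergence when the $f_n$ are twice differentiable at the minimizer and their Hessians there have a positive definite sum. Their rate $\alpha$ is a spectral radius, and their purpose was to understand the effects of the step-size and of the network. For identical Hessians on a ring, they found that the best step-size gives $1-\alpha\sim\pi/N$, while the spectral gap has order $N^{-2}$. Their formula does not show whether this square-root speed-up holds under their general hypothesis, or on which networks.

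We answer this question for the worst-case number of iterations needed to halve the primal-dual error, under a global, quantitative form of their hypothesis. The answer involves the spacings between all the low Laplacian eigenvalues. Any two close eigenvalues can be combined into an oscillation that a well-conditioned problem fails to damp, whatever the step-size. Conversely, if the low eigenvalues are separated and their eigenvectors are spread out, every oscillation is damped. For instance, on one least-squares problem, adding the link that closes a path into a ring raises the optimally tuned halving time from order $N$ to order $N^2$.

The global linear rates of [5]–[7] require every $f_n$ to be strongly convex, and they involve the network through degrees and extreme eigenvalues. Optimal tunings for structured quadratic problems are given in [8]. França and Bento [9] established a square-root speed-up for an averaging problem on general graphs. We know of no earlier rate for the ADMM that involves interior spacings. Our lower bounds are specific to the ADMM: an accelerated gradient method run over a spanning tree is not subject to them [10].

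The proofs borrow from the control of waves. We use Haraux's comparison of damped and free motions [11], the filtering of high frequencies by numerical viscosity [12], and an inequality of Ingham type [13], [14]. The hard problems rely on the isotropic position of Tyler [15] and Forster [16].

Section II describes the setting. Section III states the main results, which are proved in Section IV. Section V treats particular networks, and also a fixed scalar problem on the torus.

## II. Algorithm and Assumptions

### A. The network

As in [1], consensus is enforced within nonempty blocks $A_1,\dots,A_L\subset\{1,\dots,N\}$, with $N\ge2$. We allow singleton blocks, which only add a proximal term. When the network is given as a graph, its blocks are its edges.

**Assumption 1** *The blocks cover all agents, and any two agents are joined by a chain of overlapping blocks.*

Let $d_n$ be the number of blocks containing $n$, and put $D=\operatorname{diag}(d_n)$ and $\pi_n=d_n/\sum_{l}d_l$. The matrix $M$ maps $x=(x(1),\dots,x(N))$ to the list of its restrictions to the blocks, so $M^*M=D$. The orthogonal projection $P$ averages within each block. All these matrices act on $\mathbb R^K$-valued vectors coordinate by coordinate.

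The normalized Laplacian $D^{-1/2}M^*(I-P)MD^{-1/2}$ lies between $0$ and $I$. For a graph, it is half the usual normalized Laplacian. We write it as $\sin^2\Theta$, where the symmetric matrix $\Theta$ has eigenvalues

$$0=\theta_0<\theta_1\le\dots\le\theta_{N-1}\le\pi/2 .$$

We call these the *frequencies*. The spectral gap has order $\theta_1^2$. We fix real orthonormal eigenvectors $\varphi_j$, with $\varphi_0(n)=\sqrt{\pi_n}$.

### B. The agents' functions

**Assumption 2** *Each $f_n:\mathbb R^K\to\mathbb R$ has a $d_n$-Lipschitz gradient. There are symmetric matrices $H_n\ge0$ such that $x\mapsto f_n(x)-\frac{d_n}2x^*H_nx$ is convex and*

$$\sum_n\pi_nH_n\ge\kappa^{-1}I .$$

Let $\mathcal F_\kappa$ be the class of such problems, in all dimensions $K$. Necessarily $H_n\le I$, and we put $H=\operatorname{diag}(H_n)$. The Lipschitz constants are a normalization, since the functions and $\rho$ can be rescaled together.

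For a quadratic problem we always take $H_n=\nabla^2f_n/d_n$. Assumption 2 is then the hypothesis of [1] with explicit constants.

### C. The distributed ADMM

Let $f(x)=\sum_nf_n(x(n))$, and let $\boldsymbol x_\star$ consist of $N$ copies of the minimizer of (1). For $\rho>0$, the algorithm of [1] reads

$$\begin{aligned}
x_{k+1}&=\operatorname*{argmin}_x\Big\{f(x)+\langle\lambda_k,Mx\rangle+\tfrac\rho2\|Mx-z_k\|^2\Big\},\\
z_{k+1}&=PMx_{k+1},\qquad \lambda_{k+1}=\lambda_k+\rho(I-P)Mx_{k+1}.
\end{aligned}\tag{2}$$

A start is *admissible* if $P\lambda_0=0$ and $z_0=PMx_0$ for some $x_0$. Every ADMM run has this form after two iterations. The optimal multipliers form the affine space $\Lambda_\star=\{\lambda\in\ker P:M^*\lambda=-\nabla f(\boldsymbol x_\star)\}$. We use the usual primal-dual error

$$e_k^2=\|z_k-M\boldsymbol x_\star\|^2+\rho^{-2}\operatorname{dist}(\lambda_k,\Lambda_\star)^2 .$$

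The *halving time* $T(\rho,f)$ is the least $k$ such that $e_k\le e_0/2$ for every admissible start. By Lemma 1 below,

$$\|M(x_{k+1}-\boldsymbol x_\star)\|\le e_k\le 2^{-\lfloor k/T(\rho,f)\rfloor}e_0 .$$

The worst-case time and the tuned worst-case time are

$$T_\kappa(\rho)=\sup_{f\in\mathcal F_\kappa}T(\rho,f),\qquad T^\star_\kappa=\inf_{\rho>0}T_\kappa(\rho).$$

## III. Main Results

Two features of the network enter. The first is the *spacing*

$$\delta=\min_{0\le j\le N-2}\big(\theta_j^2+\theta_{j+1}-\theta_j\big),$$

which satisfies $\frac2\pi\theta_1^2\le\delta\le\theta_1$. The second is the mass that $\varphi_j$ places on its lightest fraction $1/\kappa$ of the network:

$$m_j=\min\Big\{\sum_nh_n\varphi_j(n)^2:\ h\in[0,1]^N,\ \sum_n\pi_nh_n\ge\kappa^{-1}\Big\}.$$

Note that $m_j\le m_0=1/\kappa$. From now on, Assumption 1 holds and $\kappa\ge2$.

**Theorem 1 (Lower bounds)** *On every network:*

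i) *$T(\rho,f)\ge1/(2\theta_1)$ for all $f\in\mathcal F_\kappa$ and all $\rho>0$.*

ii) *There is a quadratic problem $f\in\mathcal F_2$ with $K=2$ such that*

$$T(\rho,f)\ge\frac1{4\delta}\qquad\text{for all }\rho>0.$$

*If $\theta_j=\theta_{j+1}$, there is also a quadratic problem in $\mathcal F_2$ with $K=2$ whose rate in the sense of [1] satisfies $\alpha\ge\cos\theta_j$ for all $\rho>0$.*

iii) *For each $j$, there is a quadratic problem $f\in\mathcal F_\kappa$ with $K=2$ such that*

$$\frac1{T(\rho,f)}\le2\min\Big(\rho\theta_1^2,\ \theta_j^2+\frac{m_j}\rho\Big)\qquad\text{for all }\rho>0.$$

**Theorem 2 (Worst-case time)** *Let $\gamma(\rho)=\min_{j\ge0}(\theta_j^2+m_j/\rho)$. There is a universal constant $C$ such that, on every network and for every $\rho\ge1/\delta$,*

$$\frac1{2\gamma(\rho)}\le T_\kappa(\rho)\le\frac C{\gamma(\rho)} .$$

*Consequently, with $m=\min\{m_j:\theta_j^2<\delta\}$,*

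$$\frac1{4\delta}\le T^\star_\kappa\le T_\kappa(1/\delta)\le\frac C{m\,\delta}.\tag{3}$$

Thus, when $m$ stays bounded below, the tuned time has order $1/\delta$, and $\rho=1/\delta$ attains this order. The upper bounds are global and cover non-quadratic functions.

By Theorem 1 i), a time of order $1/\theta_1$ is the best possible. The next result characterizes the networks that attain it, with no assumption on the eigenvectors.

**Theorem 3 (Networks with the speed-up)** *Fix $\kappa\ge2$. For any family of networks, the following are equivalent, with constants uniform over the family.*

a) *$T^\star_\kappa=O(1/\theta_1)$.*

b) *$\sup_{f\in\mathcal F_\kappa}\inf_\rho T(\rho,f)=O(1/\theta_1)$.*

c) *There is $c>0$ such that $\delta\ge c\theta_1$ and $\theta_j^2+\theta_1m_j\ge c\theta_1$ for all $j$.*

Condition c) concerns the frequencies below a small multiple of $\sqrt{\theta_1}$. They must be separated by a multiple of $\theta_1$, and their eigenvectors must be spread out. When it fails, even tuning $\rho$ separately for each problem does not restore the speed-up.

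## IV. Proofs of Theorems 1 to 3

### A. The recursion as a damped wave

Put

$$\xi_k=D^{1/2}(x_k-\boldsymbol x_\star),\qquad g_k=\rho^{-1}D^{-1/2}\big(\nabla f(x_k)-\nabla f(\boldsymbol x_\star)\big).$$

Assumption 2 and the cocoercivity of the gradients give

$$\langle\xi_k,H\xi_k\rangle\le\rho\langle\xi_k,g_k\rangle,\qquad\rho\|g_k\|^2\le\langle\xi_k,g_k\rangle.\tag{4}$$

For a quadratic problem, $g_k=H\xi_k/\rho$. Let $Z=e^{i\Theta}\cos\Theta$.

**Lemma 1** *There are vectors $w_k\in\mathbb C^{NK}$ with $\|w_k\|=e_k$ such that*

$$\xi_{k+1}+g_{k+1}=\operatorname{Re}(e^{i\Theta}w_k),\qquad\operatorname{Im}w_{k+1}=\operatorname{Im}w_k+(\sin\Theta)\xi_{k+1},\tag{5}$$

$$w_{k+1}=Zw_k-e^{i\Theta}g_{k+1},\tag{6}$$

$$\|w_k\|^2-\|w_{k+1}\|^2=\|w_{k+1}-w_k\|^2+2\langle\xi_{k+1},g_{k+1}\rangle.\tag{7}$$

*The admissible starts give exactly the vectors $w_0\in\operatorname{span}(\cos\Theta)+i\operatorname{span}(\sin\Theta)$, where the column spaces are real. Moreover, $e_k$ is nonincreasing and $\|\xi_{k+1}\|\le e_k$.*

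*Proof.* Let $B=(I-P)MD^{-1/2}$, so that $B^*B=\sin^2\Theta$. Within $\ker P$, the orthogonal complement of the direction of $\Lambda_\star$ is $\operatorname{span}(B)$. Let $\lambda_\star$ be the projection of $\lambda_0$ on $\Lambda_\star$. By (2), we can write $\lambda_k-\lambda_\star=\rho Bv_k$ with $v_{k+1}=v_k+\xi_{k+1}$, and $\lambda_\star$ is the projection of every $\lambda_k$. Define

$$w_k=(\cos\Theta)\xi_k+i(\sin\Theta)v_k .$$

Since $D^{-1/2}M^*PMD^{-1/2}=\cos^2\Theta$, we have $\|w_k\|=e_k$. The vectors $\xi_0$ and $v_0$ are arbitrary, which describes the admissible starts.

The optimality condition for $x_{k+1}$ is

$$\xi_{k+1}+g_{k+1}=(\cos^2\Theta)\xi_k-(\sin^2\Theta)v_k .$$

This gives (5), and substituting it in the definition of $w_{k+1}$ gives (6). It also gives

$$\operatorname{Re}\langle w_{k+1},w_{k+1}-w_k\rangle=\big\langle\xi_{k+1},\,\xi_{k+1}-(\cos^2\Theta)\xi_k+(\sin^2\Theta)v_k\big\rangle=-\langle\xi_{k+1},g_{k+1}\rangle,$$

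which is (7). The last two claims follow from (7), (5) and $\langle\xi_{k+1},g_{k+1}\rangle\ge0$. ∎

### B. Slow modes in the quadratic case

An error decays slowly if it oscillates at nearly a single low frequency and the Hessians barely see it.

**Lemma 2** *Let $f\in\mathcal F_\kappa$ be quadratic, let $u\in\mathbb R^{NK}$ be a unit vector, and let $\omega\in[0,\pi/2]$. For every $\rho>0$,*

$$\frac1{T(\rho,f)}\le2\omega^2+4\|(\Theta-\omega)u\|+\frac2\rho\langle u,Hu\rangle .$$

*If $\Theta u=\omega u$ and $Hu=0$, then $\alpha\ge\cos\omega$.*

*Proof.* Write $r=\|(\Theta-\omega)u\|$, $\eta=\langle u,Hu\rangle/\rho$ and $\zeta=e^{i\omega}\cos\omega$. The map $\theta\mapsto e^{i\theta}\cos\theta=(1+e^{2i\theta})/2$ is 1-Lipschitz, so $\|(Z-\zeta)u\|\le r$.

Start from the admissible unit vector $w_0=e^{i\Theta}u$, and put $a_k=u^*e^{-i\Theta}w_k$. Then $a_0=1$ and $|a_k|\le e_k\le1$. By (6) and the Cauchy–Schwarz inequality for the form $H$,

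$$|a_{k+1}-\zeta a_k|\le r+|\langle u,g_{k+1}\rangle|\le r+\sqrt{\eta\langle\xi_{k+1},g_{k+1}\rangle}.$$

By (7), $\sum_{k\ge1}\langle\xi_k,g_k\rangle\le1/2$. If $T=T(\rho,f)$ is finite, it follows that

$$\tfrac12\ge|a_T|\ge1-\tfrac12T\omega^2-Tr-\sqrt{T\eta/2}.$$

The inequality $\sqrt{y/2}\le\frac14+\frac y2$ now gives the first claim.

If $\Theta u=\omega u$ and $Hu=0$, then (5) and (6) give $g_{k+1}=0$ and $\xi_{k+1}=\cos^k\omega\,\cos((k+2)\omega)\,u$ for all $k\ge0$. By [1, Thm. 2], every run satisfies $\limsup_k\|x_k-\boldsymbol x_\star\|^{1/k}\le\alpha$. Hence $\alpha\ge\cos\omega$. ∎

The next lemma hides a combination of any two eigenvectors from a well-conditioned problem. Its second case is the planar instance of [15], [16].

**Lemma 3** *For any $v(1),\dots,v(N)\in\mathbb R^2$, there are a nonzero $2\times2$ matrix $A$ and orthogonal projections $H_n$ of $\mathbb R^2$ such that $H_nAv(n)=0$ for all $n$ and $\sum_n\pi_nH_n\ge I/2$.*

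*Proof.* Suppose first that some line through the origin contains $v(n)$ for a set of agents of $\pi$-weight at least $1/2$. Take $A$ with this line as its kernel, $H_n=I$ on that set, and $H_n=0$ elsewhere.

Otherwise, let $W$ be the weight of $U=\{n:v(n)\ne0\}$, and let $W'$ be the largest weight that $U$ places on one line. Then $W'<\frac12-(1-W)\le W/2$. On the matrices of determinant one, consider

$$F(A)=\sum_{n\in U}\pi_n\log\|Av(n)\|.$$

Let $\tau\ge1/\tau$ be the singular values of $A$. We always have $\|Av(n)\|\ge\|v(n)\|/\tau$. The $v(n)$ span finitely many lines, and all but at most one of them make an angle bounded below with the contracted direction of $A$. On these lines, $\|Av(n)\|\ge c\tau\|v(n)\|$ with $c>0$ independent of $A$. Hence $F(A)\ge(W-2W')\log\tau-O(1)$, and $F$ has a minimizer $A$.

Put $y_n=Av(n)/\|Av(n)\|$ for $n\in U$. Differentiating $F(e^{\epsilon E}A)$ at $\epsilon=0$ gives $\sum_U\pi_ny_n^*Ey_n=0$ for every traceless $E$. Thus $\sum_U\pi_ny_ny_n^*=\frac W2I$. Take $H_n=I-y_ny_n^*$ on $U$ and $H_n=I$ elsewhere. Then $\sum_n\pi_nH_n=(1-\frac W2)I\ge I/2$. ∎

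*Proof of Theorem 1.*

▷ *i)* Let $v=\varphi_1\otimes y$ with $y\in\mathbb R^K$ a unit vector, and start from $w_0=iv$. By (5),

$$e_k\ge\langle v,\operatorname{Im}w_k\rangle\ge1-\theta_1\sum_{l=1}^k|\langle v,\xi_l\rangle|.\tag{8}$$

Since $\|\xi_l\|\le1$, the claim follows.

▷ *ii)* Fix $j\le N-2$ and apply Lemma 3 to $v(n)=(\varphi_j(n),\varphi_{j+1}(n))$. The functions $f_n(x)=\frac{d_n}2x^*H_nx$ form a problem in $\mathcal F_2$. The vector $(Av(n))_n$ is nonzero because $\varphi_j$ and $\varphi_{j+1}$ are independent. Let $u$ be its normalization.

Then $Hu=0$, and both coordinates of $u$ are combinations of $\varphi_j$ and $\varphi_{j+1}$. Lemma 2 with $\omega=\theta_j$ gives

$$1/T\le2\theta_j^2+4(\theta_{j+1}-\theta_j).$$

Choosing the index $j$ that defines $\delta$ proves the first claim. If $\theta_j=\theta_{j+1}$, the last part of Lemma 2 proves the second.

▷ *iii)* Let $h$ attain $m_j$, and take $H_n=\operatorname{diag}(h_n,1)$. Lemma 2 with $u=\varphi_j\otimes(1,0)$ and $\omega=\theta_j$ gives $1/T\le2(\theta_j^2+m_j/\rho)$.

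Next use (8) with $y=(0,1)$. Since $Hv=v$, we have $\langle v,\xi_l\rangle^2\le\langle\xi_l,H\xi_l\rangle$. These terms sum to at most $\rho/2$ by (4) and (7). Hence $e_k\ge1-\theta_1\sqrt{k\rho/2}$, and $1/T\le2\rho\theta_1^2$. ∎

The construction in ii) does not rely on exactly singular Hessians. For $0<\epsilon<1$, replace $H_n$ by $(1-\epsilon)H_n+\epsilon I$ and add a third coordinate of curvature one. The same estimates give, for every $\rho$,

$$1/T\le\min(4\delta+2\epsilon/\rho,\ 2\rho\theta_1^2)\le4\delta+2\theta_1\sqrt\epsilon .$$

### C. Upper bound in the general case

For an integer $t\ge1$, let $\Pi$ be the spectral projection of $\Theta$ on the frequencies with $t\theta^2\le1$. Define

$$V(w)=\|w\|^2-\|(\cos\Theta)^tw\|^2,\qquad O(w)=\frac1\rho\sum_{k=1}^t\big\|H^{1/2}\operatorname{Re}(e^{ik\Theta}\Pi w)\big\|^2 .$$

The first quantity is the energy lost in $t$ steps when there is no curvature. The second measures how much the curvature sees of the undamped low frequencies. We will use

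$$1-\cos^{2t}\theta\ge1-e^{-t\theta^2}\ge\tfrac12\min(1,t\theta^2).\tag{9}$$

**Lemma 4** *Let $f\in\mathcal F_\kappa$, $t\le27\rho$ and $0<\epsilon\le1$. If $V(w)+O(w)\ge\epsilon\|w\|^2$ for every admissible $w$, then $T(\rho,f)\le Ct/\epsilon$, with $C$ universal.*

*Proof.* Put $\Delta=\|w_0\|^2-\|w_t\|^2$ and $\Gamma=\sum_{l=1}^t\|g_l\|$. By (4) and (7), $\Gamma^2\le t\Delta/(2\rho)\le14\Delta$. By (6),

$$Z^kw_0=w_k+\sum_{l=1}^kZ^{k-l}e^{i\Theta}g_l.\tag{10}$$

We first bound $V(w_0)=\sum_{k=0}^{t-1}\|(\sin\Theta)Z^kw_0\|^2$. Since $Z-I=ie^{i\Theta}\sin\Theta$, equation (6) gives $\|(\sin\Theta)w_k\|\le\|w_{k+1}-w_k\|+\|g_{k+1}\|$. Together with (7), this yields

$$\Big(\sum_{k=0}^{t-1}\|(\sin\Theta)w_k\|^2\Big)^{1/2}\le\sqrt\Delta+\Gamma .$$

Also, $\sum_{k\ge0}\|(\sin\Theta)Z^ky\|^2\le\|y\|^2$ for every $y$. Minkowski's inequality applied to (10) therefore gives $\sqrt{V(w_0)}\le\sqrt\Delta+2\Gamma$.

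We now bound $O(w_0)$. For $0\le k\le t$, we have $\|((\cos\Theta)^k-\Pi)w_0\|^2\le2V(w_0)$. On the low frequencies this follows from $(1-\cos^k\theta)^2\le1-\cos^{2t}\theta$, and on the others from (9). Hence (5) and (10) give

$$\|\xi_k-\operatorname{Re}(e^{ik\Theta}\Pi w_0)\|\le\Gamma+\sqrt{2V(w_0)},\qquad1\le k\le t.$$

By (4) and (7), $\rho^{-1}\sum_{k=1}^t\|H^{1/2}\xi_k\|^2\le\Delta/2$. Since $H\le I$,

$$O(w_0)\le\Delta+54\big(\Gamma+\sqrt{2V(w_0)}\big)^2 .$$

Thus $V(w_0)+O(w_0)\le C'\Delta$ for a universal $C'$, and $e_t^2\le(1-\epsilon/C')e_0^2$. The vector $w_t$ is again admissible, so this estimate can be iterated. ∎

We also need the following inequality of Montgomery and Vaughan [14]. If the real numbers $\omega_l$ are $\sigma$-separated modulo $2\pi$, then

$$\sum_{k=1}^t\Big\|\sum_la_le^{ik\omega_l}\Big\|^2\ge\Big(t-\frac{2\pi}\sigma\Big)\sum_l\|a_l\|^2.\tag{11}$$

It extends from scalars to vectors $a_l$ by summing over coordinates.

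*Proof of Theorem 2.* The lower bounds come from Theorem 1. For the upper bound, let $\rho\ge1/\delta$ and $t=\lceil8\pi/\delta\rceil$. Since $\delta\le\pi/2$, we have $t\le27\rho$.

Call $j$ *low* if $t\theta_j^2\le1$. For a low $j\le N-2$, we have $\theta_j^2\le\delta/2$, and therefore $\theta_{j+1}-\theta_j\ge\delta/2$. The numbers $0$ and $\pm\theta_j$, for low $j\ge1$, are thus $\delta/2$-separated modulo $2\pi$.

Write an admissible vector as $w=\sum_j\varphi_j\otimes y_j$, with $y_j\in\mathbb C^K$ and $y_0$ real. Then

$$\operatorname{Re}(e^{ik\Theta}\Pi w)=\varphi_0\otimes y_0+\frac12\sum_{j\ge1\text{ low}}\varphi_j\otimes\big(e^{ik\theta_j}y_j+e^{-ik\theta_j}\bar y_j\big).$$

For a unit vector $y\in\mathbb C^K$, the numbers $h_n=y^*H_ny$ are feasible in the definition of $m_j$. Hence $\|H^{1/2}(\varphi_j\otimes y)\|^2\ge m_j$. Inequality (11) gives

$$O(w)\ge\frac t{4\rho}\sum_{j\text{ low}}m_j\|y_j\|^2 .$$

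Combining this with (9), we obtain $V(w)+O(w)\ge\frac14\min(1,t\gamma(\rho))\|w\|^2$. Since $t\gamma(\rho)\le tm_0/\rho\le27$, Lemma 4 applies with $\epsilon=t\gamma(\rho)/108$ and gives the upper bound. Finally, $\gamma(1/\delta)\ge m\delta$, which proves (3). ∎

*Proof of Theorem 3.* Clearly a) implies b).

Suppose that b) holds with the bound $A/\theta_1$. Theorem 1 ii) gives $\delta\ge\theta_1/(4A)$. By Theorem 1 iii), for each $j$ there is a $\rho$ such that

$$\frac{\theta_1}A\le2\min\Big(\rho\theta_1^2,\ \theta_j^2+\frac{m_j}\rho\Big)\le2\big(\theta_j^2+\theta_1\sqrt{m_j}\big).$$

So either $\theta_j^2\ge\theta_1/(4A)$ or $m_j\ge1/(16A^2)$, and c) follows.

If c) holds with $c\le1$, then $\gamma(1/\delta)\ge c^2\theta_1$, and Theorem 2 gives a). ∎

## V. Examples

In this section $\kappa$ is fixed and the networks grow. We write $\asymp$ for equality up to constants that do not depend on the size of the network.

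### A. Symmetric networks

Every frequency with $\theta_j^2<\delta$ is simple. On a vertex-transitive graph, the eigenvector of a simple eigenvalue has constant modulus, so $m=1/\kappa$. On any network with $\theta_1=\theta_2$, we have $\frac2\pi\theta_1^2\le\delta\le\theta_1^2$, and again $m=m_0=1/\kappa$. Inequality (3) gives the following.

**Corollary 1** *On every vertex-transitive graph, $1/(4\delta)\le T^\star_\kappa\le C\kappa/\delta$. On every network whose first nonzero Laplacian eigenvalue is multiple, $T^\star_\kappa\asymp\theta_1^{-2}$.*

In the worst case, rings, square tori and hypercubes thus have no speed-up at all.

### B. The ring and the path

For $N\ge3$, let agent $n$ take one linear measurement of a point of the plane:

$$f_n(x)=\tfrac12(\langle a_n,x\rangle-b_n)^2,\qquad a_n=\big(-\sin\tfrac{2\pi n}N,\ \cos\tfrac{2\pi n}N\big).\tag{12}$$

The Hessian of the sum is $\frac N2I$, and the problem belongs to $\mathcal F_4$ on both the ring and the path.

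**Corollary 2** *On the path, $T^\star_\kappa\asymp N$. On the ring, $T^\star_\kappa\asymp N^2$. For Problem (12), $\inf_\rho T(\rho,f)$ has order $N$ on the path and order $N^2$ on the ring. On the ring, it also satisfies $\alpha\ge\cos(\pi/N)$ for every $\rho$.*

*Proof.* On the ring, $\theta_1=\theta_2=\pi/N$. The vector $u(n)\propto(\cos\frac{2\pi n}N,\sin\frac{2\pi n}N)$ satisfies $\Theta u=\theta_1u$ and $Hu=0$. Apply Lemma 2 and Corollary 1.

On the path,

$$\theta_j=\frac{\pi j}{2(N-1)},\qquad\varphi_j(n)\propto\sqrt{\pi_n}\,\cos\frac{\pi j(n-1)}{N-1}.$$

Hence $\delta=\theta_1$, and $\theta_j^2<\delta$ implies $j=O(\sqrt N)$. The agents where the cosine has modulus at most $\epsilon$ have weight $O(\epsilon+j/N)$. For a small fixed $\epsilon$ and large $N$, this weight is at most $1/(2\kappa)$, so $m_j\ge\epsilon^2/(2\kappa)$. Apply (3) and Theorem 1 i). ∎

### C. Planar networks and rectangular grids

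For every $1\le J\le N-1$, the pigeonhole principle gives $\delta\le\theta_J^2+\theta_J/J$. On planar graphs of bounded degree, the $J$-th Laplacian eigenvalue is $O(J/N)$ [17]. Taking $J=\lfloor N^{1/3}\rfloor$ proves the following.

**Corollary 3** *On connected planar graphs of bounded degree, $T^\star_\kappa\ge cN^{2/3}$, where $c>0$ depends only on the degree bound.*

On a rectangle, the exponent is arithmetic in nature. Consider the $s\times s'$ grid with $s'=\lfloor\beta s\rfloor$. Add singleton blocks on its boundary so that $d_n=4$ for all $n$. Here $1/\theta_1\asymp s$ for every fixed $\beta>0$.

**Corollary 4** *On this network, $T^\star_\kappa\asymp s^2$ if $\beta=1$, and $T^\star_\kappa=s^{8/5+o(1)}$ for Lebesgue-almost every $\beta>0$.*

*Proof.* The frequencies are given by

$$\sin^2\theta=\tfrac12\Big(\sin^2\frac{\pi k}{2s}+\sin^2\frac{\pi l}{2s'}\Big),\qquad0\le k<s,\quad0\le l<s'.$$

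For $\beta=1$, the frequency $\theta_1$ is double and Corollary 1 applies.

In general, the eigenvectors are products of two cosines, and $\theta^2<\delta$ implies $k,l=O(\sqrt s)$. The argument used for the path shows that $m$ is bounded below, so $T^\star_\kappa\asymp1/\delta$.

Put $E=k^2+l^2/\beta^2$. Then $\theta\asymp\sqrt E/s$ and $\theta=\pi\sqrt E/(2\sqrt2\,s)+O(E/s^2)$. If $\beta^2$ is irrational, the values $E$ are distinct, and

$$\delta\asymp\min_{E<E'}\Big(\frac{E'}{s^2}+\frac{E'-E}{s\sqrt{E'}}\Big).$$

For almost every $\beta$ and every $\epsilon>0$, the distance from $q/\beta^2$ to the integers is at least $cq^{-1-\epsilon}$ for all integers $q\ge1$, by the Borel–Cantelli lemma. Hence $E'-E\ge cE'^{-1-\epsilon}$. Minimizing over $E'$ gives $\delta\ge cs^{-8/5-\epsilon}$.

Conversely, for almost every $\beta$, the smallest gap among the first $J$ values of $E$ with $k,l\ge1$ is $O(J^{-1+\epsilon})$. This is a theorem of Blomer, Bourgain, Radziwiłł and Rudnick [18, Thm. 1.2]. The corresponding pair has $E'=O(J)$, and the preceding lower bound forces $E'\ge cJ^{1-2\epsilon}$. Taking $J=\lceil s^{2/5}\rceil$ gives $\delta=O(s^{-8/5+\epsilon})$. ∎

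### D. A fixed scalar problem on the torus

Lemmas 2 and 4 also give the tuned time of individual problems. Consider the nearest-neighbor graph on $(\mathbb Z/s\mathbb Z)^p$, with $K=1$. Fix a continuous nonzero profile $h:\mathbb T^p\to[0,1]$, where $\mathbb T^p=\mathbb R^p/\mathbb Z^p$. Let $f$ be a quadratic problem with $H_n=h(n/s)$, and put $T_h=\inf_\rho T(\rho,f)$.

**Theorem 4** *As $s\to\infty$, with constants depending on $p$ and $h$:*

i) *$cs\le T_h\le Cs^{4/3}$.*

ii) *If every straight line of $\mathbb T^p$ meets $\{h>0\}$, then $T_h\asymp s$.*

iii) *If some straight line stays at a positive distance from $\{h>0\}$, then $T_h\asymp s^{4/3}$.*

We use two known inequalities on $\mathbb T^p$. First, every Laplace eigenfunction $y$ satisfies

$$\int h|y|^2\ge c\int|y|^2,\tag{13}$$

with $c$ independent of the eigenvalue. This follows from the observability of the Schrödinger equation from any open subset of the torus [19].

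Second, under the geometric control condition in ii), there are $\tau_0,c>0$ such that every finite-energy solution $Y$ of the wave equation satisfies [20], [21]

$$\int_0^{\tau_0}\!\!\int h|\partial_\tau Y|^2\,d\tau\ge c\int\big(|\partial_\tau Y|^2+|\nabla Y|^2\big)\Big|_{\tau=0}.\tag{14}$$

*Proof.* The Fourier mode of index $\nu\in\mathbb Z^p$ has $\sin^2\theta(\nu)=p^{-1}\sum_l\sin^2(\pi\nu_l/s)$. Hence

$$\theta(\nu)=\frac{\pi|\nu|}{s\sqrt p}+O\Big(\frac{|\nu|^3}{s^3}\Big).\tag{15}$$

The bound $T_h\ge cs$ is Theorem 1 i).

For the upper bounds, take $\rho=t$, with $t\ge s$ chosen below. By (9) and Lemma 4, it suffices to show that $O(w)\ge c\|\Pi w\|^2$ for admissible $w$. Identify $\Pi w$ with a trigonometric polynomial $y$ of the same $L^2$ norm. Its indices satisfy $|\nu|=O(s/\sqrt t)$, and its mean is real.

Two replacements change $O(w)$ only by $o(\|y\|^2)$. First, we replace $\theta(\nu)$ by the main term of (15), which changes each phase by $O(t^{-1/2})$. Second, we replace the average over the grid by the integral over $\mathbb T^p$. For large $s$ this is exact when $h$ is a fixed trigonometric polynomial, and the general case follows by uniform approximation of $h$.

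▷ *i)* Take $t=\lceil As^{4/3}\rceil$ with $A\ge1$, so that $|\nu|=O(s^{1/3})$. Since $|\nu|^2$ is an integer, distinct values of $\pm\pi|\nu|/(s\sqrt p)$ differ by at least $cs^{-4/3}$, with $c$ independent of $A$. For $A$ large, (11) bounds the modified $O(w)$ below by $\frac14\sum_E\int h|y_E|^2$, where the $y_E$ are the components of $y$ in the Laplace eigenspaces. Apply (13).

▷ *ii)* Take $t=\lceil As\rceil$. The function $\operatorname{Re}(e^{i\tau|\nabla|}y)$ is the velocity of a wave of energy $\|y\|^2$. The modified $O(w)$ is the average of $\int h|\operatorname{Re}(e^{i\tau|\nabla|}y)|^2$ over the times $\tau=k/(2s\sqrt p)$, $1\le k\le t$. Since $|\nu|=O(\sqrt s)$, this differs from the continuous time average by $o(\|y\|^2)$. Take $A\ge\max(1,2\sqrt p\,\tau_0)$ and apply (14).

▷ *iii)* We use the classical quasimodes carried by an undamped strip, see [22]. The closure of the line is a translate of a subtorus, so it contains a closed line with some direction $\nu_0\in\mathbb Z^p\setminus\{0\}$. Choose a smooth real function $\chi\ne0$ that is constant along $\nu_0$ and satisfies $h\chi=0$. Its Fourier coefficients decay rapidly and are supported on $\nu_0^\perp$. With $J=\lceil s^{1/3}\rceil$, put

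$$u(n)\propto\chi(n/s)\cos(2\pi J\nu_0\cdot n/s),\qquad\omega=\frac{\pi J|\nu_0|}{s\sqrt p}.$$

Before normalization, the mean square of $u$ tends to $\frac12\int\chi^2$. For $\nu\perp\nu_0$, (15) gives

$$|\theta(\nu\pm J\nu_0)-\omega|\le C\frac{|\nu|^2}{Js}+C\frac{(J+|\nu|)^3}{s^3}\le C(1+|\nu|)^3s^{-4/3}.$$

Summing against the Fourier coefficients of $\chi$ gives $\|(\Theta-\omega)u\|=O(s^{-4/3})$. Moreover, $Hu=0$ and $\omega^2=O(s^{-4/3})$. Lemma 2 then gives $T(\rho,f)\ge cs^{4/3}$ for every $\rho$. ∎

## VI. Conclusion

For smooth convex costs whose lower curvature bounds are positive definite only in sum, the spectral gap does not determine the worst-case speed of the tuned distributed ADMM. At a fixed $\kappa\ge2$, the square-root speed-up holds exactly when the low frequencies are separated and their eigenvectors are spread out. When these eigenvectors are spread out, the tuned halving time has order $1/\delta$.

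Three questions remain open here. The bounds (3) do not match when $m$ tends to zero, whether through localized eigenvectors or through a growing $\kappa$. The bound $1/(4\delta)$ concerns the halving time, and we obtained its counterpart for the asymptotic rate $\alpha$ only at multiple eigenvalues. Finally, Theorem 4 does not give the exact order when some line avoids $\{h>0\}$ but every such line comes arbitrarily close to it.
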